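# The Critical Flatness Distance for Federated Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. introduced the **flatness distance** $\Delta_{\mathcal D}$ to explain why FedSAM stops finding flat global minima as data heterogeneity grows. We ask at what flatness distance this happens. For smooth models with square loss and isotropic label disagreement, we derive the drift of FedSAM along the manifold of global minimizers. The radius $\rho$ and step size $\eta$ are small, but the round length $\eta K$ is arbitrary. If every local model ends within $\frac{27}{32}\rho$ of the average, FedSAM penalizes every eigenvalue of the clients' Gauss–Newton matrices, whatever the spectrum. With enough disagreement it rewards every eigenvalue. For scalar-output clients with label disagreement $\sigma$, we obtain the exact phase diagram. A sharp well appears in the implicit regularizer precisely when $\eta K\sigma^2>4\ln 3\cdot\rho^2$, and its basin begins precisely at $\Delta_{\mathcal D}=4\rho^2$. At the bottom of the well, global sharpness is an explicit function of the flatness distance. In sparse regression, the same threshold separates exact recovery from an error that grows at least linearly in $\sigma/\rho$.

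**Keywords:** Federated Learning, Sharpness-Aware Minimization, Implicit Bias

## 1 Introduction

In federated learning (FL), clients take several steps on their own data before a server averages their models. FedSAM [4, 13] uses sharpness-aware minimization (SAM) [7] for these steps, in the hope that the average will be a flat minimizer of the global loss.

Liu et al. [12] observed that this works under mild heterogeneity and fails under strong heterogeneity. In their explanation, each local model lies in a flat region, and the average leaves these regions once the local models are far enough apart. They measure the separation by the flatness distance, derive upper bounds on it, and show experimentally that it rises together with global sharpness.

The flatness distance is a variance of parameters, and their bounds do not relate it to the sharpness of the minimizer reached. Their picture nevertheless suggests a quantitative question:

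> *How large can the flatness distance be before FedSAM stops flattening the global model, and what happens beyond that point?*

We answer this by computing two competing forces. The SAM perturbation moves the model toward lower curvature, while averaging the endpoints of curved local trajectories moves it toward higher curvature. A client that travels a distance $\rho\ell$ in one direction contributes $\ell$ to the first force and $\ell^2/2$ to the second, so the two balance at distance $2\rho$. The full answer must also account for clients with many curvature scales and for clients that reach their own minimizers before the round ends.

**Contributions.**

- **A drift formula for any round length.** We prove that FedSAM moves along the minimizers by an explicit combination of eigenvalue gradients (Theorem 1).
- **Thresholds for any spectrum.** All weights in this combination favor flatness if the local models stay within $\frac{27}{32}\rho$ of their average, or if $\eta K\sigma^2\le2\rho^2$. Both constants are optimal within a factor of $2.4$ (Theorem 2).
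- **An exact phase transition.** For scalar-output clients we find the critical heterogeneity, the critical flatness distance, and the sharpness at which FedSAM is trapped (Theorem 3). Theorem 4 gives the consequence for estimation error.

## 2 Related Work

**• Flatness in FL.** FedLESAM [6], FedNSAM [12] and FedVSSAM [17] use global information to align the local perturbations. Their guarantees bound stationarity or disagreement and do not identify the selected minimizer. Sun and Tao [14] quantify the first-order gap between shared and separate perturbations. Dimlioglu et al. [5] use worker disagreement to detect sharp directions. Khandelwal et al. [9] study federated sharpness at the edge of stability, a large-step regime different from ours.

**• Implicit bias of local steps.** The closest work is by Lim, Kim and Moon [11]. Their backward error analysis for $\eta K\ll1$ finds a dispersion term, which they argue increases sharpness. In their formula, an unnormalized perturbation $\varepsilon\nabla F_i$ cancels this term at $\varepsilon=\eta K/2$. Formally substituting $\varepsilon=\rho/\|\nabla F_i\|$ predicts the distance $2\rho$ for short rounds. We prove this prediction for normalized SAM and remove the restriction to short rounds. The sharp well lies where $\eta K$ times the curvature exceeds $\ln3$, outside the range of their expansion.

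**• Dynamics near minimizers.** We follow the viewpoint of Li, Wang and Arora [10], which Gu et al. [8] applied to local SGD with identically distributed clients. Bartlett, Long and Bousquet [3] and Wen, Ma and Li [15] showed that centralized SAM drifts toward lower sharpness. Our Lemma 2 adapts the potential function of [3] to the normalized gradient iteration studied in [2]. Section 5 uses the standard entropic description of diagonal networks [1, 10, 16].

| Work | Clients disagree at the optimum | Normalized SAM | Arbitrary $\eta K$ | Proved drift along minimizers |
|---|:-:|:-:|:-:|:-:|
| Wen et al. [15] | × | ✓ | no local steps | ✓ |
| Gu et al. [8] | × | × | ✓ | ✓ |
| Lim et al. [11] | ✓ | × | × | × |
| This paper | ✓ | ✓ | ✓ | ✓ |

## 3 Rethinking the Flatness Distance

### 3.1 FL Problem Setup

There are $n$ groups of inputs. A smooth map $f_a:\mathbb R^d\to\mathbb R^m$ gives the model's outputs on group $a$, minus the mean labels. A client is a pair $i=(a,\xi)$, where $a$ is uniform on $[n]$ and $\xi$ is uniform on the unit sphere of $\mathbb R^m$. The local and global losses are

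$$
F_i(\theta)=\tfrac12\|f_a(\theta)-\sigma\xi\|^2,\qquad
F(\theta)=\mathbb E_iF_i(\theta)=\frac1{2n}\sum_{a}\|f_a(\theta)\|^2+\frac{\sigma^2}2 .
$$

Thus $\sigma$ measures heterogeneity. For $m=1$ there are $2n$ clients, and for $m\ge2$ they form a continuous population.

Let $J_a$ be the Jacobian of $f_a$. Let $\Gamma$ be the set of points at which all $f_a$ vanish, the stacked Jacobian has rank $nm$, and each $J_aJ_a^\top$ has simple eigenvalues $h_{a1}>\dots>h_{am}>0$. Then $\Gamma$ is a smooth manifold of global minimizers. We write $P$ for the orthogonal projection onto its tangent space and set $\nabla_\Gamma=P\nabla$. On $\Gamma$, the global sharpness is

$$
\operatorname{tr}\nabla^2F=\frac1n\sum_{a,j}h_{aj}.
$$

If all clients share their inputs ($n=1$), the $h_{1j}$ are exactly the nonzero eigenvalues of $\nabla^2F$.

### 3.2 FedSAM and Its Flatness Distance

In round $t$, every client starts at $\theta_{i,0}=\theta^t$ and takes $K$ steps, after which the server averages:

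$$
\theta_{i,k+1}=\theta_{i,k}-\eta\nabla F_i\Big(\theta_{i,k}+\rho\frac{\nabla F_i(\theta_{i,k})}{\|\nabla F_i(\theta_{i,k})\|}\Big),
\qquad \theta^{t+1}=\mathbb E_i\,\theta_{i,K}.
$$

If a residual is exactly zero, we compute the perturbation direction from a fixed nonzero residual instead. The flatness distance of [12] is

$$
\Delta_{\mathcal D}=\mathbb E_i\|\theta_{i,K}-\theta^{t+1}\|^2 .
$$

Define the round length $\tau=\eta K$ and the dimensionless heterogeneity $A=\sigma\sqrt\tau/\rho$.

### 3.3 One Round Seen from a Client

Fix $\phi\in\Gamma$ and a client $i=(a,\xi)$. Put $H=\operatorname{diag}(h_{a1},\dots,h_{am})$, and express $\xi$ in an orthonormal eigenbasis of $J_aJ_a^\top$. In units of $\rho$, the client's offset from its own minimizers will be described by

$$
\dot u=-H(u+\delta),\qquad \delta=\frac{Hu}{g},\qquad g=\|Hu\|,\qquad u(0)=-\frac\sigma\rho H^{-1/2}\xi. \tag{1}
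$$

The solution reaches zero at a finite time $s_i$, and we keep it at zero afterwards. With $\bar s=\min\{s_i,\tau\}$, set

$$
\ell_i=\|u(\tau)-u(0)\|,\qquad
B_{ij}=\int_0^{\bar s}|\dot u_j\delta_j|\,ds-\frac12\big(u_j(\tau)-u_j(0)\big)^2. \tag{2}
$$

The two terms of $B_{ij}$ are the two forces from the introduction, acting on the $j$-th eigenvalue.

## 4 Theoretical Analysis

We work under the following assumptions.

**Assumption 1** *(Scaling).* The numbers $\tau,A>0$ are fixed and arbitrary. Both $\rho$ and $\eta=\tau/K$ tend to zero, with no relation between their rates.

**Assumption 2** *(Late phase of training).* The initial model $\theta^0$ lies on $\Gamma$.

Let $\phi^t$ be the point of $\Gamma$ nearest to $\theta^t$.

### 4.1 Drift of the Global Model

**Theorem 1** (Drift formula). *Let $\mathcal K\subset\Gamma$ be compact. Uniformly over clients and over all rounds with $\phi^0,\dots,\phi^t\in\mathcal K$,*

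$$
\|\theta^t-\phi^t\|=o(\rho),\qquad \|\theta_{i,K}-\theta^{t+1}\|=\rho\,\ell_i+o(\rho),
$$

$$
\phi^{t+1}-\phi^t=-\frac{\rho^2}{2n}\sum_{a,j}\omega_{aj}\,\nabla_\Gamma h_{aj}+o(\rho^2),
\qquad \omega_{aj}=\frac{\mathbb E_\xi B_{ij}}{h_{aj}}+\mu_{aj}. \tag{3}
$$

*All quantities are evaluated at $\phi^t$. The numbers $\mu_{aj}$ may depend on $t,\rho,\eta$, and they satisfy $\mu_{aj}\ge0$ and $\sum_j\mu_{aj}=\mathbb E_\xi(\tau-s_i)_+$.*

In particular, $\Delta_{\mathcal D}=\rho^2\,\mathbb E_i\ell_i^2+o(\rho^2)$. From now on, $\Delta_{\mathcal D}$ denotes this leading term. We say that FedSAM *penalizes* $h_{aj}$ if $\omega_{aj}>0$ and *rewards* it if $\omega_{aj}<0$. The term $\mu_{aj}$ comes from clients that reach their own minimizers early and oscillate there.

### 4.2 Flatness Distance Analysis

**Theorem 2** (Thresholds for any spectrum). *Fix a point of $\Gamma$ and a group $a$, and let $x=\tau h_{a1}$. FedSAM penalizes all of $h_{a1},\dots,h_{am}$ if any one of the following holds:*

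1. *every client of the group has $\ell_i<27/32$;*
2. *$A^2\le2$;*
3. *every client of the group has $\ell_i<2e^{-x}-x$.*

*It rewards all of them if every client of the group has $\ell_i>2(1+x)e^x$.*

Condition 1 makes the picture of overlapping flat regions in [12] precise. Its constant does not depend on the dimension, the condition number or the round length. For short rounds ($x\to0$), condition 3 and the last statement close on the single distance $2\rho$.

Condition 2 gives a rule for choosing the radius. Since $\min F=\sigma^2/2$, it reads

$$
\rho^2\ \ge\ \eta K\cdot\min F .
$$

Conversely, $\ell_i\ge(1-e^{-\tau h_{am}})A/\sqrt x$. Hence, at any point of $\Gamma$, enough heterogeneity makes FedSAM reward every eigenvalue.

A small flatness distance does not certify that the current model is flat. Indeed $\ell_i\le A/\sqrt{\tau h_{am}}$, so the distance is also small when all eigenvalues are large. What it certifies is the direction of the drift.

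### 4.3 The Exact Phase Transition

Now let $m=1$, and write $h_a=\|\nabla f_a\|^2$. For $x>0$, put $b=A/\sqrt x$ and define

$$
\ell(x)=\min\{b,\,(1+b)(1-e^{-x})\},\qquad
D(x)=\ell(x)-\frac{\ell(x)^2}2+\big(x-\ln(1+b)\big)_+ ,
$$

$$
\Psi(x)=\int_1^x\frac{D(z)}{2z}\,dz,\qquad R(\theta)=\frac1n\sum_a\Psi\big(\tau h_a(\theta)\big).
$$

**Theorem 3** (Phase transition). *For $m=1$, both clients of group $a$ have $\ell_i=\ell(\tau h_a)$. If the flow*

$$
\dot\phi=-\nabla_\Gamma R(\phi),\qquad \phi(0)=\theta^0 \tag{4}
$$

*exists in $\Gamma$ on $[0,r_0]$, then $\max_{t\le r_0/\rho^2}\|\theta^t-\phi(\rho^2t)\|\to0$. Moreover:*

**(a)** *If $A^2\le4\ln3$, then $\Psi$ is strictly increasing. Its derivative vanishes only when $A^2=4\ln3$ and $x=\ln3$.*

**(b)** *If $A^2>4\ln3$, there are $0<x_-<\ln3<x_+$ such that $\Psi'<0$ on $(x_-,x_+)$ and $\Psi'>0$ outside $[x_-,x_+]$. We have $\ell<2$ on $(0,x_-)$, $\ell(x_-)=2$, and $\ell>2$ on $(x_-,x_+]$.*

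**(c)** *In case (b), every point of $\Gamma$ with $\tau h_a=x_+$ for all $a$ is a local minimizer of $R$. At such a point,*

$$
\eta K\operatorname{tr}\nabla^2F=\frac{\Delta_{\mathcal D}}{2\rho^2}-\frac{\sqrt{\Delta_{\mathcal D}}}{\rho}+\ln\Big(1+\frac{\sqrt{\Delta_{\mathcal D}}}{\rho}\Big). \tag{5}
$$

*Both $x_+$ and $\Delta_{\mathcal D}/\rho^2$ increase with $A$. As $A\to\infty$,*

$$
\operatorname{tr}\nabla^2F\sim\frac{\sigma}{\rho\sqrt{2\eta K}},\qquad \Delta_{\mathcal D}\sim\sigma\rho\sqrt{2\eta K}.
$$

**(d)** *Let $\mathcal C$ be a compact component of $\{\phi\in\Gamma:R(\phi)\le c\}$ with $\nabla_\Gamma R\ne0$ on $\mathcal C\cap\{R=c\}$. For small $\rho$ and $\eta$, if $\theta^0\in\mathcal C$, then $\phi^t\in\mathcal C$ for all $t$.*

Thus the regularizer acquires a sharp well exactly when $\eta K\sigma^2>4\ln3\cdot\rho^2$. The basin of the well begins where the local models end at distance $2\rho$ from the global model. Neither constant depends on the architecture. Part (b) also shows that the constants $27/32$ and $2$ in Theorem 2 cannot be raised above $2$ and $4\ln3\approx4.39$, respectively.

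Equation (5) gives an exact form, in this setting, to the joint growth of sharpness and flatness distance reported in [12]. Part (d) shows that a compact well traps the discrete algorithm forever. As $A\to0$, we have $D(x)\to x$, which recovers the trace regularizer found in [15] for SAM with batch size one.

## 5 Case Study: Sparse Regression

Let $\theta=(\alpha,\gamma)\in\mathbb R^{2p}$ and $\beta=(\alpha^2-\gamma^2)/2$, where operations are entrywise. Take

$$
f_a(\theta)=\langle X_a,\beta-\beta^*\rangle,
$$

where $X\in\{\pm1\}^{n\times p}$ has rank $n<p$. Assume that $\beta^*\neq0$ is the unique solution of $X\beta=X\beta^*$ with least $\ell_1$ norm. In this model every $h_a$ equals $h=\|\theta\|^2$, which is $\operatorname{tr}\nabla^2F$ on $\Gamma$.

**Theorem 4** (Recovery and its failure). *Let $\theta^0\in\Gamma$ have positive entries and satisfy $\tau h(\theta^0)<\ln3$. The flow (4) behaves as follows.*

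1. *If the initial flatness distance is below $4\rho^2$, then $\beta\to\beta^*$, and $h$ decreases to its infimum $2\|\beta^*\|_1$.*
2. *If it is above $4\rho^2$, then $h$ increases to $x_+/\tau>(\ln 3)/\tau$, and $\beta$ converges to some $\beta^\infty$. If $\ln(\alpha^0/\gamma^0)$ is not in the row space of $X$, then $\|\beta^\infty\|\ge c_0x_+/\tau$, where $c_0>0$ depends only on $X$ and $\theta^0$.*

The final sharpness therefore jumps at the threshold. Since $x_+\sim A/\sqrt2$, the error $\|\beta^\infty-\beta^*\|$ in the last case grows at least linearly as $\sigma/\rho\to\infty$. The training loss is optimal in both cases.

## 6 Conclusion

The distance between local and global models, measured in units of the SAM radius, determines whether FedSAM penalizes or rewards curvature. We bounded the reversal point for arbitrary spectra and found the complete phase diagram for scalar-output clients.

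The results assume square loss, isotropic label disagreement, exact local gradients and full participation. For $m\ge2$ we determine the signs of the weights in (3), but we do not claim that the drift has a potential. Minibatch noise and the momentum corrections of FedNSAM are not covered.

## Appendix A: Basic Facts

All $O(\cdot)$ and $o(\cdot)$ terms are uniform over clients and over base points $\phi\in\mathcal K$. When a client is fixed, we drop the indices $a$ and $i$, so that $f_j$ and $h_j$ denote its $j$-th output and eigenvalue. After rotating its outputs and $\xi$ together, we may write $J(\phi)=H^{1/2}V^\top$, where $V$ has orthonormal columns $V_j$.

Equation (1) is the subgradient flow of the $h_m$-strongly convex function

$$
\mathcal E(u)=\tfrac12u^\top Hu+\|Hu\|.
$$

Its solution map $S_s$ is therefore $e^{-h_ms}$-Lipschitz. It also commutes with sign changes of the coordinates. Before time $s_i$ we have $\frac d{ds}\|u\|\le-\|Hu\|/\|u\|\le-h_m$. Hence $s_i$ is finite and

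$$
\|u(s)\|\ge h_m(s_i-s). \tag{6}
$$

For a coordinate with $u_j(0)\ne0$, put $y=u_j/u_j(0)$ and $q=\delta_j/u_j(0)=h_jy/g$. On $[0,\bar s)$ both are positive, and $\dot y=-h_j(y+q)$. Thus $y$ decreases strictly from $1$ to some $\bar y\in[0,e^{-\tau h_j}]$. Using $y$ as the integration variable in (2) gives

$$
\frac{B_j}{u_j(0)^2}=\int_{\bar y}^1q\,dy-\frac{(1-\bar y)^2}2 . \tag{7}
$$

Since $\bar y\le1/(1+\tau h_j)$, we also have

$$
\frac{\tau h_j}{2+\tau h_j}\le\frac{1-\bar y}{1+\bar y}. \tag{8}
$$

Finally, write $\Lambda=\int_0^\tau g\,ds$, where $g=0$ after time $s_i$.

## Appendix B: Main Lemmas

**Lemma 1** (Linearized round). *Suppose a client starts at $\theta_0=\phi+v$ with $\|v\|\le\rho$. Put $u_k=H^{-1/2}(f(\theta_k)-\sigma\xi)/\rho$, and let $\tilde\theta_k$ be the perturbed point at step $k$. The $u_k$ are bounded, and there are unit vectors $\delta_k$ with $Hu_k=\|Hu_k\|\delta_k$ such that*

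$$
u_{k+1}=u_k-\eta H(u_k+\delta_k)+O(\eta\rho), \tag{9}
$$

$$
\begin{aligned}
\theta_k-\theta_0&=\rho V(u_k-u_0)+O(\rho^2),\\
\tilde\theta_k-\theta_k&=\rho V\delta_k+O(\rho^2),\\
f(\tilde\theta_k)-\sigma\xi&=\rho H^{1/2}(u_k+\delta_k)+O(\rho^2).
\end{aligned} \tag{10}
$$

*Moreover, $u_0=u(0)+V^\top v/\rho+O(\rho)$ and $\max_k\|u_k-S_{k\eta}(u_0)\|=o(1)$.*

*Proof.* Near $\phi$ we have $\|\nabla F_i(\theta)\|\le C(\|\theta-\phi\|+\rho)$. Hence

$$
\|\theta_{k+1}-\phi\|\le(1+C\eta)\|\theta_k-\phi\|+2C\eta\rho .
$$

Since $K\eta=\tau$, all iterates stay within $O(\rho)$ of $\phi$. The $u_k$ are therefore bounded, and

$$
\nabla F_i(\theta_k)=\rho\big(VHu_k+O(\rho\|u_k\|)\big).
$$

The error here is relative, so the normalized gradient is $V\delta_k+O(\rho)$ however small $u_k$ is. The convention for zero residuals gives the same form when $u_k=0$. This proves the second line of (10), and Taylor expansion gives the third. Consequently,

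$$
\theta_{k+1}-\theta_k=-\eta\rho VH(u_k+\delta_k)+O(\eta\rho^2).
$$

The Jacobian along this step is $J(\phi)+O(\rho)$, which yields (9). Summing the steps gives the first line of (10). The formula for $u_0$ is another Taylor expansion.

Let $\bar u$ interpolate the $u_k$ linearly at the times $k\eta$. We have $H(u_k+\delta_k)\in\partial\mathcal E(u_k)$, and $\bar u(s)-u_k=O(\eta)$ on the $k$-th interval. Monotonicity of $\partial\mathcal E$ gives

$$
\tfrac d{ds}\|\bar u(s)-S_s(u_0)\|^2\le O(\eta+\rho)
$$

almost everywhere. Integrating proves the last claim. ∎

**Lemma 2** (Oscillation along eigenvectors). *In Lemma 1, suppose that $\max_{k_0\le k\le K}\|u_k\|=o(1)$. Then $\eta\sum_{k=k_0}^{K-1}|\delta_{kj}\delta_{kl}|=o(1)$ for $j\ne l$.*

*Proof.* For small $\rho$, equation (9) gives

$$
\|u_{k+1}\|^2\le\|u_k\|^2-\eta h_m\|u_k\|+O(\eta^2).
$$

For a large constant $C$, the norm thus falls by at least $\eta h_m/4$ per step while it exceeds $C\eta$. Every step has length $O(\eta)$. After discarding $o(1/\eta)$ steps, which contribute $o(1)$ to the sum, we may assume that $u_k=O(\eta)$ throughout.

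Then $z_k=Hu_k/\eta=\|z_k\|\delta_k$ is bounded. With $z_k'=z_k-H^2\delta_k$, we have $z_{k+1}=z_k'+O(\eta+\rho)$. For the potential $Q(z)=z^\top H^{-2}z-\|z\|$, direct expansion gives

$$
Q(z_k)-Q(z_k')=\|z_k'\|+\langle\delta_k,z_k'\rangle\ge0 .
$$

The components of $z_k'$ and $-H^2\delta_k$ orthogonal to $\delta_k$ coincide. Therefore

$$
\begin{aligned}
\sum_{j<l}(h_j^2-h_l^2)^2\delta_{kj}^2\delta_{kl}^2
&=\|H^2\delta_k\|^2-\langle\delta_k,H^2\delta_k\rangle^2\\
&=\|z_k'\|^2-\langle\delta_k,z_k'\rangle^2
\ \le\ C'\big(Q(z_k)-Q(z_k')\big).
\end{aligned}
$$

Since $Q$ is locally Lipschitz, $Q(z_k')=Q(z_{k+1})+O(\eta+\rho)$. Multiply by $\eta$ and sum over $k$. The right side telescopes to $O(\eta+\rho)$. The eigenvalue gaps are bounded below on $\mathcal K$, so Cauchy–Schwarz completes the proof. ∎

**Lemma 3** (The cost of a nonpositive weight). *If $u_j(0)\ne0$ and $B_j\le0$, then $\Lambda\ge27/32$.*

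*Proof.* Let $Y=1-\bar y$. All integrals below are over $[\bar y,1]$. By (7), $\int q\,dy\le Y^2/2$, and hence $\int(y+q)\,dy\le Y$. Changing variables in $\Lambda$ gives

$$
\Lambda=\int\frac{y\,dy}{q(y+q)} .
$$

The mean of $y^{1/3}$ on $[\bar y,1]$ is at least its mean on $[0,1]$, which is $3/4$. Hölder's inequality with three factors now gives

$$
\Big(\frac{3Y}4\Big)^3\le\Big(\int y^{1/3}dy\Big)^3\le\Lambda\int q\,dy\int(y+q)\,dy\le\frac{\Lambda Y^3}2 . \qquad ∎
$$

**Lemma 4** (Displacement controls the gradient). $\displaystyle \ell_i^2\ge\int_0^\tau\min\{\tau g^2,\,2g\}\,ds$.

*Proof.* Fix $j$ with $u_j(0)\ne0$. On $[0,\bar s)$,

$$
h_j^2y^2=\frac{h_jg}{h_j+g}\,(-y\dot y).
$$

As a function of $g$, the product $\min\{\tau,2/g\}\cdot h_jg/(h_j+g)$ is largest at $g=2/\tau$, where it equals $2\tau h_j/(2+\tau h_j)$. By (8),

$$
\int_0^{\bar s}\min\{\tau,2/g\}\,h_j^2y^2\,ds\le\frac{\tau h_j}{2+\tau h_j}(1-\bar y^2)\le(1-\bar y)^2 .
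$$

Multiply by $u_j(0)^2$ and sum over $j$, using $g^2=\sum_jh_j^2u_j^2$. Coordinates that start at zero remain there and contribute nothing. ∎

## Appendix C: Theoretical Results

### Proof of Theorem 1

Write $\phi=\phi^t$ and $v=\theta^t-\phi$, so that $Pv=0$. Assume inductively that $\|v\|\le\rho$.

*Normal motion.* Lemma 1 and $\mathbb E_\xi u(0)=0$ give, for each group,

$$
\mathbb E_\xi\theta_{i,K}-\phi=(I-V_aV_a^\top)v+\rho V_a\,\mathbb E_\xi S_\tau\big(u(0)+V_a^\top v/\rho\big)+o(\rho),
$$

where $V_a$ is the matrix $V$ of group $a$. By symmetry, $\mathbb E_\xi S_\tau(u(0))=0$. Since $S_\tau$ is a contraction, the main term has squared norm at most

$$
\|v\|^2-(1-e^{-2\tau h_{am}})\|V_a^\top v\|^2 .
$$

The columns of the matrices $V_a$ together span the normal space. Averaging over $a$ and using convexity of the squared norm, we obtain a constant $c>0$, uniform on $\mathcal K$, with

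$$
\|\theta^{t+1}-\phi^{t+1}\|\le\|\theta^{t+1}-\phi\|\le(1-c)\|v\|+o(\rho).
$$

Initially $v=0$. By induction, both $\|v\|$ and $\|\theta^{t+1}-\phi\|$ are $o(\rho)$, uniformly in $t$. Lemma 1 then gives $u_k=u(k\eta)+o(1)$ and the formula for $\|\theta_{i,K}-\theta^{t+1}\|$. The nearest-point projection is smooth near $\mathcal K$ and has derivative $P$ at $\phi$. Hence

$$
\phi^{t+1}-\phi=\mathbb E_iP(\theta_{i,K}-\theta^t)+o(\rho^2). \tag{11}
$$

*Tangential motion.* Fix a client. Since $P\nabla f_j(\phi)=0$, equation (10) gives

$$
P\nabla f_j(\tilde\theta_k)=\rho\,P\nabla^2f_j(\phi)\,V(u_k+\delta_k-u_0)+o(\rho).
$$

Multiplying by the residual in (10) and summing the steps, we get

$$
P(\theta_{K}-\theta^t)=-\rho^2\sum_{j,l}\sqrt{h_j}\,M_{jl}\,P\nabla^2f_j(\phi)V_l+o(\rho^2), \tag{12}
$$

where

$$
M=\eta\sum_{k<K}(u_k+\delta_k)(u_k+\delta_k-u_0)^\top .
$$

We split this sum at time $\bar s$.

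For each $\epsilon>0$, inequality (6) keeps $u$ away from zero on $[0,\bar s-\epsilon]$. On that interval, $\delta_k-\delta(k\eta)\to0$ uniformly and $\delta$ is uniformly Lipschitz. All summands are bounded, so letting $\epsilon\to0$ shows that the terms with $k\eta<\bar s$ sum to

$$
\int_0^{\bar s}(u+\delta)(u+\delta-u(0))^\top ds+o(1).
$$

By (1) and (2), the $j$-th diagonal entry of this integral is $B_j/h_j$. For $l\ne j$, its $(j,l)$ entry changes sign under $\xi_j\mapsto-\xi_j$ and so has mean zero.

Terms with $k\eta\ge\bar s$ occur only if $s_i<\tau$. For these terms $u_k=o(1)$, and telescoping (9) gives $\eta\sum(u_k+\delta_k)=o(1)$. Their contribution is therefore $\eta\sum\delta_k\delta_k^\top+o(1)$. By Lemma 2, this is within $o(1)$ of a nonnegative diagonal matrix with trace $\tau-s_i$.

Thus $\mathbb E_\xi M=\operatorname{diag}(\omega_{a1},\dots,\omega_{am})+o(1)$. First-order perturbation of a simple eigenvalue gives $\nabla h_j=2\sqrt{h_j}\,\nabla^2f_j(\phi)V_j$. Substituting into (12) and (11) proves (3). ∎

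### Proof of Theorem 2

For almost every $\xi$, all coordinates of $u(0)$ are nonzero. Fix such a client and a coordinate $j$. Since $\mu_{aj}\ge0$, it suffices to prove $B_j>0$ under each of the three conditions. Put $c_*=27/32$.

*Condition 1.* For $G\ge0$ we have $\min\{G^2,2G\}\ge2c_*G-c_*^2$. Taking $G=\tau g$ in Lemma 4 gives $\ell_i^2\ge2c_*\Lambda-c_*^2$. If $B_j\le0$, Lemma 3 then forces $\ell_i\ge c_*$.

*Condition 2.* Let $W=\frac12u^\top Hu$, so that $W\le W(0)=A^2/(2\tau)\le1/\tau$. Cauchy–Schwarz gives $g^4\le2W\,u^\top H^3u$. Hence, before time $\bar s$,

$$
-\dot W=g^2+\frac{u^\top H^3u}g\ge g^2+\frac{\tau g^3}2 .
$$

Integrating and applying Jensen's inequality on $[0,\tau]$ yields $\Lambda^2+\Lambda^3/2\le1$. On the other hand, $c_*^2+c_*^3/2=66339/65536>1$. Thus $\Lambda<c_*$, and Lemma 3 gives $B_j>0$.

*Condition 3.* Before time $\bar s$,

$$
-\dot u=(gI+H)\delta,\qquad 0\le-\dot g=\delta^\top(gH+H^2)\delta\le h_1(g+h_1).
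$$

Also $|u_j(0)-u_j(\tau)|\ge\tau h_j|u_j(\tau)|$ for every $j$, so $\ell_i\ge\tau g(\tau)$. With $G_0=\tau(g(0)+h_1)$, these facts give

$$
\ell_i\le G_0\le e^x\big(\tau g(\tau)+x\big)\le e^x(\ell_i+x). \tag{13}
$$

Condition 3 therefore implies $G_0<2$. By Cauchy–Schwarz,

$$
\big(u_j(0)-u_j(\tau)\big)^2=\Big(\int_0^{\bar s}(g+h_j)|\delta_j|\,ds\Big)^2\le G_0\int_0^{\bar s}|\dot u_j\delta_j|\,ds,
$$

and so $B_j>0$.

*Reversal.* If $\ell_i>2(1+x)e^x$, then (13) gives $\tau g(\tau)>2+x$. In particular $s_i>\tau$, so $\mu_{aj}=0$. Since $g$ is decreasing, (8) gives

$$
q=\frac{h_jy}{g}<\frac{\tau h_j}{2+\tau h_j}\,y\le\frac{1-\bar y}{1+\bar y}\,y .
$$

Integrating over $[\bar y,1]$ and using (7) proves $B_j<0$. ∎

### Proof of Theorem 3

*The flow.* For $m=1$ and $x=\tau h$, the solution of (1) satisfies $|u(s)|=\big((1+b)e^{-hs}-1\big)_+$. Hence

$$
\ell_i=\ell(x),\qquad B=\ell-\ell^2/2,\qquad hs_i=\ln(1+b).
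$$

It follows that $h\omega=D(x)$, and (3) becomes

$$
\phi^{t+1}=\phi^t-\rho^2\nabla_\Gamma R(\phi^t)+o(\rho^2). \tag{14}
$$

The field $\nabla_\Gamma R$ is locally Lipschitz because $D$ is. Take $\mathcal K$ to be a compact neighborhood of $\phi([0,r_0])$ in $\Gamma$. Discrete Gronwall gives $\|\phi^t-\phi(\rho^2t)\|=o(1)$ for $t\le r_0/\rho^2$, up to and including the first exit from $\mathcal K$. Hence no exit occurs for small $\rho$ and $\eta$, and convergence follows.

*Parts (a) and (b).* Let $x_0$ be the unique solution of $x=\ln(1+b)$, or equivalently of $A=\sqrt x\,(e^x-1)$. Then $x_0\le\ln3$ if and only if $A^2\le4\ln3$, and the two equality cases coincide.

On $(0,x_0]$ we have

$$
D=\ell(1-\ell/2),\qquad \ell=(1+b)(1-e^{-x})\ge e^x-1,
$$

with equality in the last inequality only at $x_0$. The derivative of $(1-e^{-x})/\sqrt x$ has the sign of $1+2x-e^x$, which is positive on $(0,\ln3]$. So $\ell$ increases strictly from $0$ on $(0,\min\{x_0,\ln3\}]$.

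On $[x_0,\infty)$ we have $\ell=b$ and

$$
D=x-\chi(b),\qquad \chi(b)=\frac{b^2}2-b+\ln(1+b),\qquad \chi'(b)=\frac{b^2}{1+b}>0 .
$$

Since $b$ decreases in $x$, the function $D$ increases strictly to infinity on this interval.

Suppose $x_0\le\ln3$. Then $\ell\le e^{x_0}-1\le2$ on $(0,x_0]$. Thus $D>0$ everywhere, except at $x=x_0$ when $x_0=\ln3$. This proves (a).

Suppose $x_0>\ln3$. Then $\ell>2$ on $[\ln3,x_0]$, and $\ell$ crosses $2$ at a unique $x_-<\ln3$. Hence $D$ is positive on $(0,x_-)$ and negative on $(x_-,x_0]$, and it has exactly one further zero $x_+>x_0$. On $(x_0,x_+]$, the last term in the definition of $D$ is positive while $D\le0$, so $\ell>2$ there as well. This proves (b).

*Part (c).* Each summand of $R$ is locally minimal at such a point. The equation $D(x_+)=0$ reads $x_+=\chi(\ell)$, which is (5). Also $A^2=\ell^2x_+=\ell^2\chi(\ell)$, so $\ell$ and $x_+$ increase with $A$. Since $\chi(\ell)\sim\ell^2/2$, we get $\ell^2\sim\sqrt2A$ and $x_+\sim A/\sqrt2$, which are the stated asymptotics.

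*Part (d).* For $\phi^t\in\mathcal C$, equation (14) gives

$$
R(\phi^{t+1})=R(\phi^t)-\rho^2\|\nabla_\Gamma R(\phi^t)\|^2+o(\rho^2).
$$

By compactness, there is $\epsilon>0$ such that $\|\nabla_\Gamma R\|\ge\epsilon$ on $\mathcal C\cap\{R\ge c-\epsilon\}$. For small $\rho$ and $\eta$, it follows that $R(\phi^{t+1})\le c$. Near each point of $\mathcal C$, the sublevel set is homeomorphic to a ball or a half-ball. Its other components therefore lie at positive distance from $\mathcal C$, and a step of length $O(\rho^2)$ cannot reach them. ∎

### Proof of Theorem 4

Put $w=\theta^2/2$ and $Z=(X,-X)$. The gradients $\nabla f_a=\theta\odot Z_a$ are independent when $\theta$ is positive. For $\kappa\in\mathbb R$, let $w(\kappa)$ minimize

$$
\sum_jw_j\Big(\ln\frac{w_j}{w_j^0}-1\Big)+2\kappa\sum_jw_j
\qquad\text{subject to } w\ge0,\ Zw=X\beta^* .
$$

The objective is strictly convex and coercive, and $w^0$ is positive and feasible. The minimizer is therefore unique and positive, and for some multiplier $\nu(\kappa)$ it satisfies

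$$
\ln w(\kappa)=\ln w^0-2\kappa\mathbf 1+Z^\top\nu(\kappa). \tag{15}
$$

It is smooth in $\kappa$ by the implicit function theorem, and $w(0)=w^0$.

Let $\theta(\kappa)=\sqrt{2w(\kappa)}$. Differentiating (15) shows that $\theta'+\theta$ is normal to $\Gamma$. Since $\theta'$ is tangent, $\theta'=-P\theta=-\frac12\nabla_\Gamma h$. Equation (15) also gives

$$
\alpha_j\gamma_j=e^{-2\kappa}\alpha_j^0\gamma_j^0,\qquad \ln(\alpha/\gamma)=\ln(\alpha^0/\gamma^0)+X^\top\nu . \tag{16}
$$

In particular $\theta'\ne0$, so $h$ decreases strictly in $\kappa$. Moreover $h\ge2\sum_j\alpha_j\gamma_j\to\infty$ as $\kappa\to-\infty$.

As $\kappa\to+\infty$, compare the objective with its value at $w^*=(\beta^*_+,\beta^*_-)$, formed from the positive and negative parts of $\beta^*$. The entropy term is bounded below, so $\sum_jw_j(\kappa)\le\|\beta^*\|_1+O(1/\kappa)$. Uniqueness of the $\ell_1$ minimizer gives $w(\kappa)\to w^*$.

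The flow (4) is $\theta(\kappa(r))$, where

$$
\dot\kappa=2\tau\,\Psi'\big(\tau h(\theta(\kappa))\big),\qquad \kappa(0)=0 .
$$

Write $x^0=\tau h(\theta^0)<\ln3$. The initial flatness distance is $\rho^2\ell(x^0)^2$.

If $\ell(x^0)<2$, Theorem 3 gives $\Psi'>0$ on $(0,x^0]$. Since $\tau h$ stays in $[2\tau\|\beta^*\|_1,x^0]$, the speed $\dot\kappa$ lies between positive constants. Hence $\kappa\to\infty$, which proves the first claim.

If $\ell(x^0)>2$, then $b>2$, so $\ln(1+b)>x^0$ and $D(x^0)<0$. Thus $x^0\in(x_-,x_+)$, and $\kappa$ decreases to the finite value at which $\tau h=x_+$.

Finally, $\beta_j=\alpha_j\gamma_j\sinh\ln(\alpha_j/\gamma_j)$. By (16) and $|\sinh z|\ge|z|$,

$$
\|\beta\|\ge e^{-2\kappa}\,\min_j(\alpha_j^0\gamma_j^0)\,\operatorname{dist}\big(\ln(\alpha^0/\gamma^0),\operatorname{row}X\big).
$$

When this distance is positive, $h\le2\|\beta\|_1+2\sum_j\alpha_j\gamma_j\le\|\beta\|/c_0$ along the whole curve, where $c_0>0$ depends only on $X$ and $\theta^0$. Evaluating at the limit proves the second claim. ∎
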